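# SALT: Squared-Alignment Thinning and the Price of Ignoring Gradient Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-aware data selection maximizes the log-determinant of the Fisher information while penalizing gradients that oppose each other. Its analysis uses only squared inner products, which cannot distinguish opposition from agreement. We determine how much the signs matter when all magnitudes are held fixed. For $k$ samples, signs can change the information by a factor of $\Theta(\sqrt k)$ and no more. This order is attained in both directions: a family with no conflicts can carry only an $O(k^{-1/2})$ fraction of the information of a conflicting family with the same magnitudes. Selection without signs is polynomially easier than this gap suggests. We give a randomized polynomial-time selector, SALT, that reads only squared inner products and retains an $\Omega(k^{-1/3})$ fraction of the optimum. We prove that no selector with this input achieves a better order, whatever its running time. For unit-norm gradients, we determine the largest gap and the optimal selection factor up to constants at every Fisher scale $\alpha\ge1$.

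## 1 Introduction

Information-based data selection scores a subset $S$ by $F(S)=\log\det(I+\alpha\sum_{i\in S}g_ig_i^\top)$, where $g_i$ is the gradient of sample $i$. Chang et al. (2026) argue that gradient conflicts speed up the decay of the marginal gains of $F$. Their selector, SPICE, therefore penalizes negative alignment with the mean selected gradient.

Their method and their theory look at different parts of the Gram matrix. The penalty is triggered by a negative inner product. The perturbation and curvature bounds depend only on the squares $(g_x^\top g_y)^2$. The utility itself lies in between: it is unchanged when one gradient is negated, but it depends on products of signs around cycles of samples. This leads to our question: *with all magnitudes $|g_x^\top g_y|$ fixed, how much information can conflicts destroy or create, and how well can one select without seeing them?*

For three samples, the only sign-dependent term in the determinant is $2\alpha^3(g_1^\top g_2)(g_2^\top g_3)(g_3^\top g_1)$, so the conflict-free signing is best. Large equiangular line systems point the same way, since their signs pack $k$ gradients into $O(\sqrt k)$ dimensions. One might expect that removing conflicts never costs much. We show that it can cost as much as any change of signs can.

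We make three contributions.

(1) **The range of the sign effect.** A lifted utility that depends only on squared inner products determines $F$ within a factor $\sqrt{2k}+2$, for all gradient norms and all $\alpha$ (Theorem 1).

(2) **Conflicts that create information.** We construct a conflict-free family with information $\tilde O(\sqrt k)$. Changing only the signs of its inner products keeps every marginal gain above $1/32$ of the first (Theorem 2).

(3) **The optimal sign-blind selector.** The best approximation factor obtainable from squared inner products is $\Theta(k^{-1/3})$ (Theorems 3 and 4). With the signs, greedy selection obtains $1-1/e$.

| Worst-case quantity | All norms, all $\alpha$ | Unit norms, given $\alpha\ge1$ |
|---|---|---|
| Information ratio at equal magnitudes | $\Theta(\sqrt k)$ | $\Theta(\sqrt k/\Lambda)$ |
| The same, when the poorer family is conflict-free | $\Theta(\sqrt k)$ | $\Omega(\sqrt k/\Lambda^2)$ and $O(\sqrt k/\Lambda)$ |
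| Best sign-blind approximation factor | $\Theta(k^{-1/3})$ | $\Theta((\Lambda^2/k)^{1/3})$ |

*Table 1: Summary of results. Here $\Lambda=\log(1+\alpha k)/\log(1+\alpha)$, which is $\Theta(\log k)$ at $\alpha=1$ and at most $2$ for $\alpha\ge k$.*

## 2 Theoretical Guarantees

### 2.1 Preliminaries

Let $g=(g_i)_{i\in\mathcal D}$ be a finite family of real vectors with Gram matrix $G$. Fix $\alpha>0$ and an integer $k\ge2$. Logarithms are natural, and $c,C>0$ denote absolute constants.

**Definition 1 (Fisher information utility).** With $\mathbf F_S=\sum_{i\in S}g_ig_i^\top$, let
$$F_g(S)=\log\det(I+\alpha\mathbf F_S)=\log\det(I+\alpha G_S).$$
For $x\notin S$, the marginal gain is $\Delta_x(S)=F_g(S\cup\{x\})-F_g(S)$. We write $\mathrm{OPT}=\max_{|S|\le k}F_g(S)$, and drop the subscript $g$ when it is clear.

The function $F$ is monotone and submodular, and $F(\varnothing)=0$.

**Definition 2 (Twins and conflicts).** Families $g$ and $h$ are *twins* if $|g_i^\top g_j|=|h_i^\top h_j|$ for all $i,j$, including $i=j$. A family is *conflict-free* if all its inner products are nonnegative.

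On a conflict-free family, the SPICE penalty $\max\{0,-\cos(g_x,\bar g_S)\}$ vanishes for every candidate and every current set.

**Definition 3 (Sign-blind selector).** A possibly randomized selector is *sign-blind* if the distribution of its output, a set of at most $k$ samples, depends only on $k$, $\alpha$ and the matrix $((g_i^\top g_j)^2)_{i,j\in\mathcal D}$.

This covers every rule built from gradient norms and the interaction statistic $\sum_{y\in S}(g_x^\top g_y)^2$ of Chang et al. It also covers rules that compare empirical Fisher matrices in Frobenius norm. It does not cover exact Fisher greedy or SPICE itself.

Put $\ell=\log(1+\alpha)$ and $\Lambda=\log(1+\alpha k)/\ell$. For $\alpha\ge1$,
$$\max\Big\{1,\frac{\log k}{\ell}\Big\}\le\Lambda\le1+\frac{\log k}{\ell}\le1+\log_2k.\tag{1}$$

### 2.2 The Lifted Utility: What Magnitudes Determine

**Definition 4 (Lifted utility).** Let
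$$W_{ij}=\alpha\,\frac{(g_i^\top g_j)^2}{\|g_i\|\,\|g_j\|},\qquad\Phi(S)=\log\det(I+W_S),$$
with $W_{ij}=0$ if either gradient vanishes. Write $\Delta^\Phi_x(S)$ for the marginal gains of $\Phi$.

The matrix $W$ is a Gram matrix (Appendix A), so $\Phi$ is also monotone and submodular. Twins have the same $\Phi$.

**Lemma 1 (Domination of marginal gains).** For $x\notin S$ we have $\Delta_x(S)\le\Delta_x^\Phi(S)$, with equality when $S=\varnothing$.

This is the inductive step in Oppenheim's (1930) inequality. The next theorem bounds the loss in the other direction.

**Theorem 1 (Range of the sign effect).** Let $|S|=k$.

(a) For all gradients and all $\alpha>0$, we have $F(S)\le\Phi(S)\le(\sqrt{2k}+2)\,F(S)$.

(b) For unit-norm gradients and $\alpha\ge1$, we have $\Phi(S)\le(22\sqrt k/\Lambda)\,F(S)$.

Hence the utilities of two twins differ by at most these factors. The proofs of Lemma 1 and Theorem 1 are in Appendix A.

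**Remark (The perturbative regime).** The perturbation bound of Chang et al. assumes $\alpha\|\mathbf F_S\|\le\rho<1$. Signs have little effect there. Let $t_j=\operatorname{tr}\big((\alpha G_S)^j\big)$. Then $t_1$ and $t_2$ are shared by every twin $h$, and $t_2\le t_1$ and $t_3\le\rho^2t_1$. The Taylor bounds for $\log(1+x)$ give
$$F_h(S)\ge t_1-\tfrac12t_2\ge\tfrac12t_1,\qquad F_g(S)\le t_1-\tfrac12t_2+\tfrac13t_3.$$
Thus $F_g(S)\le(1+2\rho^2/3)F_h(S)$. The large effects below occur outside this regime.

## 3 Extremal Analysis

We now show that Theorem 1 is tight, and that the conflict-free twin can lie at either end of the range. For unit-norm gradients, the first marginal gain is always $\ell$.

**Theorem 2 (Conflicts act in both directions).** For every $k\ge2$ and $\alpha\ge1$, each of the following holds for some unit-norm twins $g,h$ on $k$ samples, with $h$ conflict-free.

(a) *Conflicts destroy information.* Every marginal gain of $h$ is at least $2\ell/3$, while $F_g(\mathcal D)\le9\Lambda\sqrt k\,\ell$.

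(b) *Conflicts create information.* Every marginal gain of $g$ is at least $\ell/32$, while $F_h(\mathcal D)\le55\Lambda^2\sqrt k\,\ell$.

The information ratio is therefore at least $c\sqrt k/\Lambda$ in (a) and at least $c\sqrt k/\Lambda^2$ in (b). The proof is in Appendix B. Part (a) follows directly from de Caen's (2000) equiangular lines. Part (b) needs a further construction.

**The exchange identity.** For a sign $s\in\{\pm1\}$ and real numbers $a,b$,
$$|as+b|=|bs+a|.\tag{2}$$
Take $s=s_{ij}$ from a low-dimensional equiangular system. Realizing a multiple of the pattern $s_{ij}$ uses a large share of each vector's norm, while realizing the same multiple of a constant uses little. Exchanging the two coefficients preserves all magnitudes and can free part of the norm. We spend the freed part on a private direction for each sample.

The construction also gives a statement about ranks.

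**Corollary 1.** For every $k\ge2$ there is a positive definite $k\times k$ matrix whose entrywise absolute value is positive semidefinite and has rank at most $18\sqrt k+1$. For any such matrix, this rank exceeds $\sqrt{2k}-1/2$.

The two families in Theorem 2(b) have identical interaction statistics, and only the one with conflicts has slowly decaying gains. **An association between conflict and fast decay is therefore a property of particular data. It does not follow from the log-determinant objective.**

## 4 Methodology

Running $k$ greedy steps on $\Phi$ is sign-blind, and Theorem 1 guarantees it a factor of order $k^{-1/2}$. To do better, we run greedy far beyond the budget and then thin the result at random. We call the method **SALT** (**S**quared-**AL**ignment **T**hinning).

> **Algorithm 1: SALT**
>
> **Input:** the matrix $W$, a budget $k$, and an oversampling factor $L\in[1,k^{1/3}]$.
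>
> 1. Let $N$ be the power of two in $[kL,2kL)$. If $|\mathcal D|<N$, add dummy samples with zero gradient.
> 2. Run $N$ greedy steps on $\Phi$, obtaining $x_1,\dots,x_N$ with gains $\delta_1\ge\dots\ge\delta_N$. Write $A_t=\{x_1,\dots,x_t\}$.
> 3. Choose $n^*\in\{1,2,4,\dots,N\}$ to maximize $n\delta_n$. Set $X=\{x_i:n^*/2<i\le n^*\}$.
> 4. Draw a uniform $k$-subset $S^{\mathrm I}$ of $A_N$ and a uniform $\min\{k,|X|\}$-subset $S^{\mathrm{II}}$ of $X$.
> 5. Return $S^{\mathrm I}$ or $S^{\mathrm{II}}$ with equal probability, omitting dummies.

### 4.1 A Certificate Shared by All Twins

For $x\notin A_N$, Lemma 1, submodularity and the greedy rule give $\Delta_x(A_N)\le\Delta_x^\Phi(A_N)\le\delta_N$. Whatever the signs are, it follows that
$$\mathrm{OPT}\le F(A_N)+k\delta_N.\tag{3}$$
Submodularity also gives $F(S^{\mathrm I})\ge\sum_{x_i\in S^{\mathrm I}}\Delta_{x_i}(A_{i-1})$. Hence
$$\mathbb E\,F(S^{\mathrm I})\ge\frac kN\,F(A_N)\ge\frac{F(A_N)}{2L}.\tag{4}$$

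### 4.2 Selection from a Window of Slow Decay

The second term of (3) is handled by $S^{\mathrm{II}}$. The lifted gains vary by at most a factor of two on the window $X$. Gradients close to an $r$-dimensional space have lifts close to a space of dimension at most $r^2$. Slow decay of the lifted gains therefore forces many informative directions in every twin.

This yields $\mathbb E\,F(S^{\mathrm{II}})\ge c\sqrt N\delta_N$. The two terms of (3) are then recovered at rates of order $k/N$ and $\sqrt N/k$, which agree at $N=k^{4/3}$.

**Theorem 3 (Sign-blind guarantee).** Let $S$ be the output of SALT.

(a) For all gradients and all $\alpha>0$, the choice $L=k^{1/3}$ gives
$$\mathbb E\,F(S)\ge\frac{\mathrm{OPT}}{272\,k^{1/3}}.$$

(b) For unit-norm gradients and $\alpha\ge1$, the choice $L=\max\{1,(k/\Lambda^2)^{1/3}\}$ gives
$$\mathbb E\,F(S)\ge c\,(\Lambda^2/k)^{1/3}\,\mathrm{OPT}.$$

The proof is in Appendix C.

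## 5 Worst-Case Evaluation

### 5.1 Setup

To test an arbitrary sign-blind selector, we hide one informative block of $k$ samples among $L$ blocks. The selector cannot tell which block is informative. It can still collect information from the other blocks, so these must share as few dimensions as possible.

Mutually orthogonal equiangular blocks would span about $L\sqrt k$ dimensions. We fit all the uninformative blocks into $O(\sqrt{Lk})$ dimensions by applying (2) twice, once between blocks and once within the hidden block.

### 5.2 Main Result

**Theorem 4 (Optimality of SALT).** For every $k\ge2$ and $\alpha\ge1$ there is a collection of unit-norm twins, on at most $2k^{4/3}$ samples, such that every sign-blind selector has
$$\mathbb E\,F(S)\le C\,(\Lambda^2/k)^{1/3}\,\mathrm{OPT}$$
on at least one of them.

The proof is in Appendix D. The bound matches Theorem 3(b). Taking $\alpha=k$ shows that it also matches Theorem 3(a).

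### 5.3 Cost Analysis

Step 2 of SALT is a pivoted Cholesky factorization of $I+W$, stopped after $N<2k^{4/3}$ pivots. It reads $O(|\mathcal D|k^{4/3})$ entries of $W$ and uses $O(|\mathcal D|k^{8/3})$ arithmetic operations. Theorem 4 allows the selector to read all entries and use unlimited computation.

## 6 Related Work

**Information and conflict in data selection.** The greedy guarantee is due to Nemhauser et al. (1978). Deb et al. (2025), Chang et al. (2026) and Zhao et al. (2026) use log-determinant objectives to select language-model training data. Jung et al. (2026) treat conflict between task gradients as an informative signal for active learning, on the basis of a local heuristic. Our comparison differs from these in holding all magnitudes fixed.

**Matrices with prescribed magnitudes.** The closest mathematical results concern rank. Lifting $g$ to $gg^\top$ gives Gerzon's bound on equiangular lines (Lemmens and Seidel, 1973). It also gives the inequality $\operatorname{rank}(G\circ G)\le\binom{\operatorname{rank}G+1}{2}$, which Goucha and Gouveia (2021, Lemma 2.3) use to bound signless rank. Theorem 1 is a spectral version of that argument. The equiangular systems we use are due to de Caen (2000) and Greaves et al. (2016). The role of cycle signs in principal minors is well known (see Urschel et al., 2017), as is the fact that negative cycles can increase a determinant (see Lieb and Loss, 1993).

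**Overlaps and information.** Gisin and Popescu (1999) exhibit quantum ensembles with equal pairwise overlaps but different information content. Jozsa and Schlienz (2000) show that, for three states with fixed overlaps, the entropy decreases as the phase of the triple product moves away from zero. Separately, our window argument is related to the comparison of greedy residuals with Kolmogorov widths by DeVore et al. (2013).

Earlier work thus shows that signs matter and bounds their effect on rank. We know of no earlier result in which the nonnegative signing is poorer by the largest possible order, or which determines the approximability of sign-blind selection.

## 7 Conclusion and Future Work

At fixed magnitudes, gradient conflicts can lower or raise the Fisher utility by a factor of order $\sqrt k$. An optimal selector that cannot see them loses a factor of order $k^{1/3}$. These are worst-case statements with unoptimized constants, and they do not dispute the correlations that Chang et al. measure on real gradients. Two questions remain open: whether the factor $\Lambda$ between Theorems 1(b) and 2(b) can be removed, and what a deterministic sign-blind selector can achieve.

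## References

- P. Chang, J. Zhang, et al. SPICE: Submodular penalized information–conflict selection for efficient large language model training. arXiv:2601.23155, 2026.
- D. de Caen. Large equiangular sets of lines in Euclidean space. *Electron. J. Combin.* 7, R55, 2000.
- R. Deb et al. FisherSFT: Data-efficient supervised fine-tuning of language models using information gain. *ICML*, 2025.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- N. Gisin, S. Popescu. Spin flips and quantum information for antiparallel spins. *Phys. Rev. Lett.* 83, 1999.
- A. P. Goucha, J. Gouveia. The phaseless rank of a matrix. *SIAM J. Appl. Algebra Geom.* 5, 2021. arXiv:1909.02417.
- G. Greaves, J. H. Koolen, A. Munemasa, F. Szöllősi. Equiangular lines in Euclidean spaces. *J. Combin. Theory Ser. A* 138, 2016. arXiv:1403.2155.
- R. Jozsa, J. Schlienz. Distinguishability of states and von Neumann entropy. *Phys. Rev. A* 62, 2000.
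- J. Jung, S. Kang, J. Han. Deconstructing multi-task active learning: The paradox of gradient conflict and orthogonal decomposition. arXiv:2610.23623, 2026.
- P. W. H. Lemmens, J. J. Seidel. Equiangular lines. *J. Algebra* 24, 1973.
- E. H. Lieb, M. Loss. Fluxes, Laplacians, and Kasteleyn's theorem. *Duke Math. J.* 71, 1993.
- G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.
- A. Oppenheim. Inequalities connected with definite Hermitian forms. *J. London Math. Soc.* 5, 1930.
- J. Urschel, V.-E. Brunel, A. Moitra, P. Rigollet. Learning determinantal point processes with moments and cycles. *ICML*, 2017.
- Z. Zhao, G. Liu, Z. Lan, Y. Yan. Fisher-guided submodular data selection for continual pre-training of large language models. arXiv:2610.02593, 2026.

# Appendix

## A Proof: Range of the Sign Effect

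Put $v_i=\sqrt\alpha\,g_i$ and $\Sigma_S=\sum_{i\in S}v_iv_i^\top$. By the matrix determinant lemma,
$$e^{\Delta_x(S)}-1=v_x^\top(I+\Sigma_S)^{-1}v_x.\tag{5}$$
Let $\hat v_i=v_i/\|v_i\|$, taking any unit vector when $v_i=0$. Let $w_i=v_i\hat v_i^\top$, viewed as a vector in the space of symmetric matrices with the Frobenius inner product. Then $\|w_i\|=\|v_i\|$ and $\langle w_i,w_j\rangle=W_{ij}$. Writing $ww^*$ for the operator $Y\mapsto\langle w,Y\rangle w$, we have
$$\Phi(S)=\log\det\Big(I+\sum_{i\in S}w_iw_i^*\Big).$$

### A.1 Domination of Marginal Gains

*Proof of Lemma 1.* Let $M=I+\alpha G_{S\cup\{x\}}$. By the Schur complement formula,
$$e^{\Delta_x(S)}=\max\{s:M-s\,e_xe_x^\top\succeq0\}.\tag{6}$$
The same formula holds for $\Phi$, with $I+W_{S\cup\{x\}}$ in place of $M$.

Let $\hat G$ be the Gram matrix of the vectors $\hat v_i$, $i\in S\cup\{x\}$. It has unit diagonal, so its entrywise product with $M-s\,e_xe_x^\top$ equals $I+W_{S\cup\{x\}}-s\,e_xe_x^\top$. By the Schur product theorem, every $s$ feasible for $F$ is feasible for $\Phi$. For $S=\varnothing$, both gains equal $\log(1+\|v_x\|^2)$. ∎

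### A.2 Lifts of Nearly Low-Dimensional Families

**Lemma 2.** Let $U$ be an $r$-dimensional subspace of the gradient space, and let $R$ be a linear contraction on symmetric matrices. Let $B$ be a set of $n$ samples, put $u_x=Rw_x$, and suppose $\log(1+\|u_x\|^2)\le a$ for all $x\in B$. Then
$$\log\det\Big(I+\sum_{x\in B}u_xu_x^*\Big)\le r^2a+r\sqrt n+\sum_{x\in B}\log\big(1+2\operatorname{dist}(v_x,U)^2\big).$$

*Proof.* Let $P$ be the orthogonal projection onto $U$. The space $E$ of symmetric matrices $Y$ with $Y=PYP$ has dimension $r(r+1)/2\le r^2$. For $v_x\ne0$,
$$\operatorname{dist}(w_x,E)^2=\|v_x\|^2-\frac{\|Pv_x\|^4}{\|v_x\|^2}\le2\big(\|v_x\|^2-\|Pv_x\|^2\big).$$
Since $R$ is a contraction, $\operatorname{dist}(u_x,RE)^2\le2\operatorname{dist}(v_x,U)^2$. This also holds when $v_x=0$.

Write $u_x=u'_x+u''_x$ with $u'_x\in RE$ and $u''_x\perp RE$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. So the left side of the lemma is at most
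$$\log\det\Big(I+\sum_xu'_x(u'_x)^*\Big)+\log\det\Big(I+\sum_xu''_x(u''_x)^*\Big).$$
By Hadamard's inequality for the Gram matrix, the second term is at most $\sum_x\log(1+\|u''_x\|^2)$.

The first term vanishes if $r=0$. Otherwise the sum inside it has rank at most $r^2$ and trace at most $n(e^a-1)$. By concavity, the term is at most
$$r^2\log\Big(1+\frac{n(e^a-1)}{r^2}\Big)\le r^2a+r^2\log\Big(1+\frac n{r^2}\Big)\le r^2a+r\sqrt n,$$
where the last step uses $\log(1+y)\le\sqrt y$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Summing Lemma 1 along any ordering of $S$ gives $F(S)\le\Phi(S)$.

For the upper bound, put $K=\lceil\sqrt{2k}\rceil$, and enlarge the ambient space to dimension at least $K$ if necessary. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_S$. Let $\omega_1\ge\omega_2\ge\cdots$ be those of $\sum_{i\in S}w_iw_i^*$.

Fix $1\le b\le K$. Let $P$ project onto the first $b-1$ eigenvectors of $\Sigma_S$, and put $P^\perp=I-P$. For a symmetric $Y$ with $PYP=0$, set $Z=P^\perp Y(I+P)$. Then $v^\top Yv=v^\top Zv$ for every $v$, and
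$$\|Z\|_F^2=\|P^\perp YP^\perp\|_F^2+4\|P^\perp YP\|_F^2\le2\|Y\|_F^2.$$
Since $Z=P^\perp Z$,
$$\sum_{i\in S}\langle w_i,Y\rangle^2=\sum_{i\in S}(v_i^\top Z\hat v_i)^2\le\operatorname{tr}(Z^\top\Sigma_SZ)\le2\lambda_b\|Y\|_F^2.$$
These matrices $Y$ form a subspace of codimension $b(b-1)/2$. The Courant–Fischer theorem therefore gives $\omega_j\le2\lambda_b$ for all $j>b(b-1)/2$.

At most $k\le K(K+1)/2$ of the $\omega_j$ are nonzero. Group them into consecutive blocks of sizes $1,\dots,K$. Then
$$\Phi(S)\le\sum_{b=1}^Kb\log(1+2\lambda_b)\le2\sum_{b=1}^Kb\log(1+\lambda_b)\le(K+1)\sum_{b=1}^K\log(1+\lambda_b).$$
The last step is Chebyshev's sum inequality, as $b$ increases and $\lambda_b$ decreases. The right side is at most $(\sqrt{2k}+2)F(S)$.

**Part (b).** If $\alpha\ge k$, then $\Lambda\le2$ and part (a) suffices. Suppose $1\le\alpha\le k$, and put $f=F(S)/\log(1+\sqrt k)$.

Let $U$ be spanned by the eigenvectors of $\Sigma_S$ with eigenvalue above $\sqrt k$, and let $r=\dim U$. Then $r\le f$. By concavity of the logarithm,
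$$\sum_{i\in S}\operatorname{dist}(v_i,U)^2=\sum_{j>r}\lambda_j\le\sqrt k\,f.$$
If $r\le\sqrt k$, Lemma 2 with $R=I$ and $a=\ell$ gives
$$\Phi(S)\le r^2\ell+r\sqrt k+2\sqrt k\,f\le(\ell+3)\sqrt k\,f.$$
If $r>\sqrt k$, the same final bound holds because $\Phi(S)\le k\ell\le\ell\sqrt k\,f$.

Finally, $\ell+3\le5.5\,\ell$ and $\log(1+\alpha k)\le4\log(1+\sqrt k)$. Hence $\Phi(S)\le22\sqrt k\,F(S)/\Lambda$. ∎

## B Proof: Conflicts Act in Both Directions

We use the following published result (de Caen, 2000; Greaves et al., 2016, Theorem 2.5(c) of the arXiv version). *For $m=4^i$ with $i\ge1$, there are $m^2/2$ unit vectors in $\mathbb R^{3m/2-1}$ whose pairwise inner products all equal $\pm1/(2^i+1)$.*

Given $n\ge1$, the least such $m$ with $m^2/2\ge n$ satisfies $m<4\sqrt{2n}$. This gives the first of three facts.

- **(E)** For every $n\ge1$ there are $\mu\in(0,1/3]$ and unit vectors $q_1,\dots,q_n$ in dimension at most $9\sqrt n$ such that $q_i^\top q_j=\mu s_{ij}$ with $s_{ij}\in\{\pm1\}$ for all $i\ne j$.
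- **(H)** If $G_T\succeq\sigma I$ with $0\le\sigma\le1$, every marginal gain within $T$ is at least $\log(1+\alpha\sigma)\ge\sigma\ell$. This follows from (6) and concavity.
- **(L)** A set of at most $k$ unit vectors spanning at most $d$ dimensions has utility at most $d\log(1+\alpha k)=d\Lambda\ell$.

In this appendix, take $q_i$, $\mu$ and $s_{ij}$ from (E) with $n=k$. Let $e_1,\dots,e_k$ be orthonormal.

*Proof of Theorem 2(a).* Set $g_i=q_i$ and $h_i=(\sqrt{1-\mu}\,e_i,\sqrt\mu)$. These are unit-norm twins, and $h$ is conflict-free. Apply (H) to $h$ with $\sigma=2/3$, and apply (L) to $g$. ∎

*Proof of Theorem 2(b).* **The twins.** Let $z_1,\dots,z_k$ be unit vectors in $\mathbb R^p$ with $|z_i^\top z_j|\le\kappa<1$ for $i\ne j$. Define
$$h_i=\frac{\big(q_i\otimes z_i,\ \sqrt{\kappa\mu}\big)}{\sqrt{1+\kappa\mu}},\qquad g_i=\frac{\big(\sqrt\kappa\,q_i,\ \sqrt\mu\,z_i,\ \sqrt{(1-\kappa)(1-\mu)}\,e_i\big)}{\sqrt{1+\kappa\mu}}.\tag{7}$$
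Both are unit vectors, because $\kappa+\mu+(1-\kappa)(1-\mu)=1+\kappa\mu$. For $i\ne j$,
$$h_i^\top h_j=\frac{\mu\,(s_{ij}\,z_i^\top z_j+\kappa)}{1+\kappa\mu}\ge0,\qquad g_i^\top g_j=\frac{\mu\,(\kappa s_{ij}+z_i^\top z_j)}{1+\kappa\mu}=s_{ij}\,h_i^\top h_j.$$
So $g$ and $h$ are twins, and $h$ is conflict-free. The family $h$ spans at most $9p\sqrt k+1$ dimensions. The last components of the $g_i$ give
$$G\succeq\frac{(1-\kappa)(1-\mu)}{1+\kappa\mu}\,I\succeq\frac{1-\kappa}{2}\,I.$$

**Choice of the $z_i$.** Put $\eta=(1+\alpha)^{-1/4}$ and $p_0=\lceil4(\log k)/\ell\rceil$. A maximal $\eta$-separated subset of the unit ball of $\mathbb R^{p_0}$ has at least $\eta^{-p_0}\ge k$ points, since the balls of radius $\eta$ around it cover the unit ball. Take $k$ of these points $\xi_i$ and set
$$z_i=\Big(\tfrac12\xi_i,\ \sqrt{1-\tfrac14\|\xi_i\|^2}\Big).$$
For $i\ne j$ we have $z_i^\top z_j\ge-\frac14+\frac34>0$ and $\|z_i-z_j\|\ge\eta/2$. We may therefore take $\kappa=1-\eta^2/8$. By (1), $p=p_0+1\le6\Lambda$.

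**The utilities.** We have $G\succeq(\eta^2/16)I$. By (H) and concavity, every marginal gain of $g$ is at least
$$\log\Big(1+\frac{\alpha}{16\sqrt{1+\alpha}}\Big)\ge\frac1{16}\log\Big(1+\frac\alpha{\sqrt{1+\alpha}}\Big)\ge\frac1{16}\log\sqrt{1+\alpha}=\frac\ell{32}.$$
The family $h$ spans at most $55\Lambda\sqrt k$ dimensions, so (L) gives $F_h(\mathcal D)\le55\Lambda^2\sqrt k\,\ell$. ∎

*Proof of Corollary 1.* Use (7) with $p=2$ and any $k$ unit vectors spanning distinct lines. Then $G\succ0$, and its entrywise absolute value is the Gram matrix of $h$, which has rank at most $18\sqrt k+1$.

Conversely, suppose $G\succ0$ has positive semidefinite absolute value $H$ of rank $r$. Then $H\circ H=G\circ G$ is positive definite. It is also the Gram matrix of $k$ symmetric $r\times r$ matrices. Hence $k\le r(r+1)/2$. ∎

## C Proof: Sign-Blind Guarantee

By (3) and (4), it remains to compare $\mathbb E\,F(S^{\mathrm{II}})$ with $k\delta_N$. If $n^*=1$, then $F(S^{\mathrm{II}})=\delta_1\ge N\delta_N\ge k\delta_N$, and both parts of Theorem 3 follow.

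Assume from now on that $n^*=2m$. Then $X=\{x_{m+1},\dots,x_{2m}\}$. Put $\delta=\delta_{2m}$. The choices of $n^*$ and $N$ give
$$\delta_m\le2\delta,\qquad\sqrt m\,\delta\ge\frac{N\delta_N}{2\sqrt m}\ge\sqrt{N/2}\;\delta_N,\qquad m\le k^{4/3}.\tag{8}$$

### C.1 Marginal Gains in the Window

**Lemma 3.** Let $\tau\ge1$, and let $S\subseteq X$ with $|S|\le m/2$. Suppose that at most $\frac14\sqrt m\min\{1,\delta\}$ eigenvalues of $\Sigma_S$ exceed $\tau$. Then the average of $\Delta_x(S)$ over $x\in X\setminus S$ is at least $\delta/(12\tau)$.

*Proof.* Put $B=X\setminus S$ and $n=|B|\ge m/2$. Define the contraction
$$R=\Big(I+\sum_{y\in A_m}w_yw_y^*\Big)^{-1/2},$$
and let $u_x=Rw_x$. By the greedy rule and (8), every $x\in B$ satisfies
$$\log(1+\|u_x\|^2)=\Delta_x^\Phi(A_m)\le\delta_m\le2\delta.$$
Adding the elements of $B$ in greedy order and using submodularity gives
$$\log\det\Big(I+\sum_{x\in B}u_xu_x^*\Big)=\Phi(A_m\cup B)-\Phi(A_m)\ge\sum_{x_i\in B}\delta_i\ge n\delta.$$

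Let $U$ be spanned by the eigenvectors of $\Sigma_S$ with eigenvalue above $\tau$, and let $r=\dim U$. By (5) and Bernoulli's inequality,
$$2\operatorname{dist}(v_x,U)^2\le2(1+\tau)\big(e^{\Delta_x(S)}-1\big)\le4\tau\big(e^{\Delta_x(S)}-1\big)\le e^{4\tau\Delta_x(S)}-1.$$
Apply Lemma 2 with $a=2\delta$ and divide by $n$:
$$\delta\le\frac{2r^2}{n}\,\delta+\frac r{\sqrt n}+\frac{4\tau}{n}\sum_{x\in B}\Delta_x(S).$$
By the hypothesis on $r$, the first two terms are at most $\delta/4$ and $\sqrt2\,\delta/4$. Their sum is at most $2\delta/3$, which proves the lemma. ∎

### C.2 Accumulating the Gains

Order $X$ uniformly at random, and let $S_t$ consist of the first $t$ elements. Then $S^{\mathrm{II}}$ has the distribution of $S_{\min\{k,m\}}$.

Let $T\le\min\{k,m\}$. Suppose that for every $t<T$, the expected next gain given $S_t$ is at least $\gamma$ whenever $F(S_t)<M$. Put $\pi=\Pr[F(S_T)\ge M]$. Then $\mathbb E\,F(S_T)\ge\pi M$. By monotonicity, $\Pr[F(S_t)<M]\ge1-\pi$ for every $t<T$, so also $\mathbb E\,F(S_T)\ge(1-\pi)T\gamma$. Consequently
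$$\mathbb E\,F(S^{\mathrm{II}})\ge\tfrac12\min\{M,T\gamma\}.\tag{9}$$

The number of eigenvalues of $\Sigma_{S_t}$ above $\tau$ is at most $t$, and also at most $F(S_t)/\log(1+\tau)$. We apply Lemma 3 and (9) with two choices of parameters.

**Early steps.** Take
$$\tau=1,\qquad T=\lfloor\sqrt m/4\rfloor+1,\qquad M=\tfrac{\log2}{4}\sqrt m\,\delta.$$
Here $T\le m$, and $T\le k$ by (8). If $t<T$ and $F(S_t)<M$, then $t\le m/2$, and the number of eigenvalues above $1$ is at most both $\sqrt m/4$ and $\sqrt m\,\delta/4$. So we may take $\gamma=\delta/12$, and (9) gives
$$\mathbb E\,F(S^{\mathrm{II}})\ge\frac{\sqrt m\,\delta}{96}.\tag{10}$$

**Later steps, when $m\ge k$.** Take
$$\tau=k^{1/6},\qquad T=\lceil k/2\rceil,\qquad M=\tfrac14\sqrt m\min\{1,\delta\}\log(1+\tau).$$
Lemma 3 applies whenever $t<T$ and $F(S_t)<M$, with $\gamma=\delta/(12\tau)$. Thus $T\gamma\ge k^{5/6}\delta/24$. Since $\sqrt m\le k^{2/3}$ and $\log(1+\tau)\le\tau$, we have $M\le k^{5/6}\delta/4\le6T\gamma$. So (9) gives
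$$\mathbb E\,F(S^{\mathrm{II}})\ge\frac M{12}\ge\frac{\sqrt m\min\{1,\delta\}\log k}{288}.\tag{11}$$

### C.3 Proof of Theorem 3

**Part (a).** Here $L=k^{1/3}$ and $N\ge k^{4/3}$. By (8) and (10),
$$\mathbb E\,F(S^{\mathrm{II}})\ge\frac{\sqrt N\,\delta_N}{136}\ge\frac{k\delta_N}{136L}.$$
Averaging this with (4) and applying (3) gives $\mathbb E\,F(S)\ge\mathrm{OPT}/(272L)$.

**Part (b).** We first show that
$$\mathbb E\,F(S^{\mathrm{II}})\ge c\,\Lambda\sqrt N\,\delta_N.\tag{12}$$

Suppose $m\ge k$. Unit norms give $\delta\le\ell$, and $\alpha\ge1$ gives $\ell\ge\log2$. Hence $\min\{1,\delta\}\ge\delta(\log2)/\ell$. Combining (10) and (11),
$$\mathbb E\,F(S^{\mathrm{II}})\ge c\,\sqrt m\,\delta\Big(1+\frac{\log k}{\ell}\Big).$$
Now (12) follows from (1) and (8).

Suppose instead $m<k$. Then (8) and (10) give
$$\mathbb E\,F(S^{\mathrm{II}})\ge\frac{N\delta_N}{192\sqrt k}\ge\frac{\sqrt L\,\sqrt N\,\delta_N}{192}.$$
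By (1), $\sqrt L/\Lambda\ge k^{1/6}(1+\log_2k)^{-4/3}\ge c$. So (12) holds again.

Since $L^3\ge k/\Lambda^2$, we have $\Lambda\sqrt N\ge\Lambda\sqrt{kL}\ge k/L$. Therefore (3), (4) and (12) give $\mathbb E\,F(S)\ge c\,\mathrm{OPT}/L$. Finally, $\Lambda^2/k$ is bounded by (1), so $1/L\ge c\,(\Lambda^2/k)^{1/3}$. ∎

## D Proof: Optimality of SALT

If $k<\Lambda^2$, Theorem 4 is trivial for any $C\ge1$. Otherwise set $L=\lceil(k/\Lambda^2)^{1/3}\rceil$, so that $L\le k$ and $L\le2(k/\Lambda^2)^{1/3}$. The samples are the pairs $(a,j)\in[L]\times[k]$, and block $a$ is $T_a=\{a\}\times[k]$.

**Exchange between blocks.** By (E), take unit vectors $q'_1,\dots,q'_L$ in dimension at most $9\sqrt L$ with inner products $\nu t_{ab}$ for $a\ne b$, where $0<\nu\le1/3$ and $t_{ab}\in\{\pm1\}$. Define
$$y_a=\big(q'_a,\ \sqrt{\nu/2}\big),\qquad\tilde y_a=\big(\tfrac12q'_a,\ \sqrt{2\nu}\big).$$
For $a\ne b$,
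$$y_a^\top y_b=\nu\big(t_{ab}+\tfrac12\big),\qquad\tilde y_a^\top y_b=\nu\big(\tfrac12t_{ab}+1\big).\tag{13}$$
These have the same magnitude by (2). The squared norms are
$$\beta=\|y_a\|^2=1+\tfrac\nu2\le\tfrac76,\qquad\tilde\beta=\|\tilde y_a\|^2=\tfrac14+2\nu\le\tfrac{11}{12},$$
and they satisfy $\beta-\tilde\beta=\frac34-\frac32\nu\ge\frac14$.

**Exchange within a block.** Take $q_1,\dots,q_k$, $\mu$ and $s_{ij}$ from (E). Let $(e'_a)$ and $(e_j)$ be the standard bases of $\mathbb R^L$ and $\mathbb R^k$. Define
$$h_{a,j}=\Big(y_a\otimes q_j,\ \sqrt{\tilde\beta\mu}\;e'_a,\ 0\Big),$$
$$\tilde h_{a,j}=\Big(\tilde y_a\otimes q_j,\ \sqrt{\beta\mu}\;e'_a,\ \sqrt{(\beta-\tilde\beta)(1-\mu)}\;e_j\Big).$$
All these vectors have squared norm $\zeta=\beta+\tilde\beta\mu<3/2$, because
$$\tilde\beta+\beta\mu+(\beta-\tilde\beta)(1-\mu)=\beta+\tilde\beta\mu.$$
Let $g^{(a)}$ be the unit-norm family that uses $\tilde h_{a,j}/\sqrt\zeta$ on block $a$ and $h_{b,j}/\sqrt\zeta$ on every block $b\ne a$.

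**The families are twins.** We compare each $g^{(a)}$ with the family $h/\sqrt\zeta$. Pairs outside $T_a$ are unchanged. Within $T_a$, for $i\ne j$,
$$h_{a,i}^\top h_{a,j}=\mu(\beta s_{ij}+\tilde\beta),\qquad\tilde h_{a,i}^\top\tilde h_{a,j}=\mu(\tilde\beta s_{ij}+\beta).$$
These have the same magnitude by (2). For $b\ne a$ and all $i,j$,
$$h_{a,i}^\top h_{b,j}=(y_a^\top y_b)(q_i^\top q_j),\qquad\tilde h_{a,i}^\top h_{b,j}=(\tilde y_a^\top y_b)(q_i^\top q_j).$$
These have the same magnitude by (13). So $g^{(1)},\dots,g^{(L)}$ are twins.

**The hidden block is informative.** In $g^{(a)}$, the last components give
$$G_{T_a}\succeq\frac{(\beta-\tilde\beta)(1-\mu)}{\zeta}\,I\succeq\tfrac19I.$$
By (H), $\mathrm{OPT}\ge F(T_a)\ge k\ell/9$.

**The other blocks share few dimensions.** The vectors $h_{b,j}$ together span at most
$$(9\sqrt L+1)\cdot9\sqrt k+L\le91\sqrt{Lk}$$
dimensions. By subadditivity and (L), every $S$ with $|S|\le k$ satisfies
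$$F_{g^{(a)}}(S)\le|S\cap T_a|\,\ell+91\sqrt{Lk}\,\Lambda\ell.$$

**Conclusion.** A sign-blind selector has the same output distribution on all $L$ families. The blocks are disjoint, so some $a$ has $\mathbb E\,|S\cap T_a|\le k/L$. On the family $g^{(a)}$,
$$\frac{\mathbb E\,F(S)}{\mathrm{OPT}}\le9\Big(\frac1L+91\Lambda\sqrt{\frac Lk}\Big)\le C\Big(\frac{\Lambda^2}{k}\Big)^{1/3}.\qquad∎$$
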